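# Fewer nonlinear identities than reduced RLT for large polynomial programs of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polynomial program of degree $q$ with $n$ variables and $m$ independent linear equations, the reduced Reformulation-Linearization Technique describes the graph of all monomials by linear constraints and $r=\binom{d+q}{q}-d-1$ monomial identities of degree at most $q$, where $d=n-m$. Although $r$ is the codimension of the graph in its affine hull, we show that fewer identities suffice when linear inequalities and products of auxiliary variables are allowed. For fixed $2\le p\le q$ and $d\to\infty$, the same set is described by $(1+o(1))\,r/(p(1-p^{-q}))$ monomial identities of degree $p$, and at least $r/p$ are necessary. In particular, the quadratic case needs asymptotically at most two thirds as many bilinear terms. For identities with a product on each side, the optimal number is $(1+o(1))\,r/p$. The results extend to sparse problems with sufficiently many independent monomials.

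**Keywords:** polynomial programming, MINLP, exact reformulation, RLT, bilinear terms, lower bound.

## 1 Introduction

Consider the mixed-integer polynomial program

$$\min\{f(x)\mid g(x)\le 0,\ Ax=b,\ x^L\le x\le x^U,\ x_i\in\mathbb Z\ (i\in Z)\},\tag{1}$$

where $x\in\mathbb R^n$, the $m\times n$ matrix $A$ has rank $m<n$, and $f$ and the components of $g$ are polynomials of degree at most $q$, with $q\ge2$. We put $d=n-m$.

The Reformulation-Linearization Technique (RLT) [1] replaces each monomial $x^J$ by a variable $w_J$. Apart from integrality, all the nonconvexity of (1) then lies in the set $C$ defined by $Ax=b$ and the identities $w_J=x^J$. The reduced RLT (rRLT) replaces some of these identities by linear equations. It was developed for quadratic problems in [2, 3], and extended to arbitrary degree by Cafieri, Hansen, Létocart, Liberti and Messine [4, Thm. 2.1] and by Sherali, Dalkiran and Liberti [5]. Both extensions describe $C$ with

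$$r=\binom{d+q}{q}-d-1$$

identities. To our knowledge, this is the smallest number obtained so far. Quadrification and recursive linearization schemes [6–8] multiply added variables, but they define each variable as a product of earlier ones. Such a step adds at most one dimension to the span of the available functions, so $r$ steps are still needed for $C$. This is the dimension bound of algebraic complexity theory [9]. Evaluating a single polynomial can be much cheaper [10], but does not describe $C$.

We improve the count in [4, Thm. 2.1] by certifying the values of the monomials collectively. We make three contributions, all for fixed $q$. First, we describe $C$ by monomial identities of degree at most $q$ whose number is asymptotically smaller than $r$ by the factor $q(1-q^{-q})$. A gain remains if every multiplication is counted separately: the fraction $2^{q-1}/(2^q-1)+o(1)$ of $r$ suffices with bilinear identities alone. Second, we prove that at least $r/p$ identities of degree $p$ are needed. This bound is within a factor $1/(1-p^{-q})+o(1)$ of our construction for $p\le q$, and is asymptotically attained if identities may have a product on each side. Third, we extend these results to problems containing only some of the monomials, provided that enough of them are independent. The constructions use auxiliary variables and linear inequalities, and the lower bound treats $x$ as continuous.

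We write $[h]=\{1,\dots,h\}$ and $x^J=\prod_{j\in J}x_j$ for a multiset $J$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $p$ and $q$.

Sect. 2 states the main results and Sect. 3 presents the constructions. Sect. 4 treats sparse problems, and Sect. 5 gives explicit counts for quadratic problems. Proofs are in the appendix.

## 2 Describing the graph of the monomials

Let $X=\{x\in\mathbb R^n\mid Ax=b\}$, and let $\mathcal M$ be the set of multisets of between $2$ and $q$ elements of $[n]$. For $\beta\subseteq\mathcal M$ let

$$C_\beta=\{(x,w)\in X\times\mathbb R^\beta\mid w_J=x^J\text{ for all }J\in\beta\},\qquad C=C_{\mathcal M}.$$

Regard the $x^J$ as functions on $X$, and let $r(\beta)$ be the dimension of the span of $\{x^J\mid J\in\beta\}$ modulo affine functions. The affine hull of $C_\beta$ has dimension $d+r(\beta)$. Since the polynomials of degree at most $q$ on $X$ form a space of dimension $\binom{d+q}{q}$, we have $r(\mathcal M)=r$.

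The rRLT equations are the linearized products of $Ax=b$ with the monomials of degree less than $q$. By [4, Thm. 2.1], $C$ is defined by these equations and the identities

$$w_J=x^J\qquad(J\in N),\tag{2}$$

where $N$ indexes the nonbasic columns of the companion system $\sum_j a_{ij}z_{(J,j)}=0$. In degree $k$, the solutions of that system are the symmetric $k$-tensors over $\ker A$. Hence $|N|=\sum_{k=2}^q\binom{d+k-1}{k}=r$ for every choice of basis.

**Definition 2.1.** *A* monomial identity *and a* binomial identity *of degree $p$ are equations of the respective forms*

$$\ell_0=\ell_1\cdots\ell_p\qquad\text{and}\qquad\ell'_1\cdots\ell'_p=\ell_1\cdots\ell_p,$$

*where the $\ell_i,\ell'_i$ are affine functions of the variables. A* description *of a set of points $(x,w)$ is a finite system of identities, linear equations and non-strict linear inequalities, possibly with auxiliary variables, whose solution set projects onto that set.*

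Factors may be constant, so degree $p$ includes all lower degrees and every monomial identity is a binomial identity. Each affine function can be replaced by a new variable at the price of a linear equation. A monomial identity thus says, as in (2), that one variable is a product of at most $p$ variables. Monomial identities of degree 2 are called *bilinear*. Put

$$\gamma=\gamma_{p,q}=\frac{1}{p\,(1-p^{-q})}.$$

**Theorem 2.2.** *Fix $p,q\ge2$. For all $A,b$ as in (1):*

*(a) if $p\le q$, then $C$ has a description with at most $\gamma r+O(d^{q-1})$ identities, all monomial of degree $p$;*

*(b) $C$ has a description with at most $r/p+O(d^{q-1})$ identities, all binomial of degree $p$.*

Since $r\ge d^q/q!$, the error terms are $O(r/d)$. For $q=2,3,4$, part (a) with $p=q$ retains asymptotically the fractions $2/3$, $9/26$ and $64/255$ of the rRLT count. With $p=2$ the fractions are $2/3$, $4/7$ and $8/15$. Adding the linearized objective and constraints, the bounds and the integrality conditions gives an exact reformulation of (1).

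**Theorem 2.3.** *Let $\beta\subseteq\mathcal M$, and let $\Omega\subseteq X$ have nonempty interior relative to $X$. Suppose that $\{(x,w)\in C_\beta\mid x\in\Omega\}$ has a description with $k$ monomial or binomial identities of degree $p\ge2$, where some auxiliary variables may also be required to be integer. Then $k\ge r(\beta)/p$. If in each product all factors but at most one depend on $x$ only, then $k\ge r(\beta)$.*

Thus Thm. 2.2(b) is asymptotically optimal. Part (a) is asymptotically optimal within a factor $1/(1-p^{-q})$, which equals $4/3$, $27/26$ and $256/255$ for $p=q=2,3,4$. We do not determine the exact constant for monomial identities. The last assertion of Thm. 2.3 shows that rRLT is optimal for identities of the form (2), so that multiplying added variables together is unavoidable. The proof is a version of the substitution method [9].

The restriction on the form of the identities matters, because any real algebraic set is defined by a single sum of squares. The case $p=2$ of Thm. 2.2(a) charges for every multiplication. It shows that checking the values of all monomials can take fewer multiplications than computing them; see [11] for the general relation between these two tasks.

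## 3 Certifying many products at once

A *$q$-graph* $H$ is a family of $q$-element subsets, called edges, of a finite vertex set. Consider a system of linear constraints and identities with an input variable $y_i$ for each vertex and an output variable $v_e$ for each edge. The system *enforces* $H$ if, for every $y>0$, it has a solution and all its solutions satisfy $v_e=y^e$ for all $e\in H$. Let $\mu(H)$ be the least number of identities in such a system when all are monomial of degree $p$. Define $\mu'(H)$ likewise for binomial identities.

A set of monomials closed under taking divisors can be defined in order of degree, with one bilinear identity for each nonlinear member. A single edge can be defined with $q-1$ bilinear identities. In both cases we say that the monomials are *defined directly*.

### 3.1 Products and sums

The constructions rest on the equality case of the inequality between arithmetic and geometric means. The next lemma is similar in spirit to Birch's theorem that a positive table in a log-linear model is determined by its margins [12]. Here, however, there may be fewer equations than unknowns.

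**Lemma 3.1.** *Let a finite set $E$ be partitioned into* tuples *and, separately, into* classes. *Let $T(e)$ be the tuple containing $e$, and let $\theta\in\mathbb R^E$ be positive. Suppose the tuples have positive weights $\lambda_T$ such that $\lambda_{T(e)}/\theta_e$ is constant on each class. If $v\ge0$ has the same product as $\theta$ on every tuple and the same sum as $\theta$ on every class, then $v=\theta$.*

We apply the lemma with $\theta_e=y^e$, with tuples of size $p$ and with few classes. The weights occur only in the proof, so they cost no identities.

### 3.2 Monomial identities

To prescribe the product on a tuple by a monomial identity, we need a variable holding its value. We therefore arrange for many tuples to have the same product. The *blow-up* $H[p]$ of a $q$-graph $H$ replaces each vertex by $p$ copies, and each edge by the $p^q$ edges obtained by choosing one copy of each of its vertices.

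**Lemma 3.2.** *If $2\le p\le q$ and $H$ is a $q$-graph on $h$ vertices, then*

$$\mu(H[p])\le p^{q-1}|H|+\mu(H)+O(h^{q-1}).$$

*Example 3.3.* Let $p=q=2$, with positive inputs $y_i,y_{i'}$ for $i\in[h]$, and put $s_i=y_iy_{i'}$. For $i<j$ we want the four products $y_iy_j$, $y_iy_{j'}$, $y_{i'}y_j$, $y_{i'}y_{j'}$. We introduce four nonnegative variables and only three identities:

$$u_{ij}=s_is_j,\qquad u_{ij}=v_{ij}\,v_{i'j'},\qquad u_{ij}=v_{ij'}\,v_{i'j}.\tag{3}$$

We add $3(h-1)$ identities for the classes:

$$\begin{aligned}
&\sum_{i<j}v_{ij}=y_j\sum_{i<j}y_i,\qquad \sum_{i<j}v_{ij'}=y_{j'}\sum_{i<j}y_i&&(1<j\le h),\\
&\sum_{j>i}(v_{i'j}+v_{i'j'})=y_{i'}\sum_{j>i}(y_j+y_{j'})&&(1\le i<h).
\end{aligned}\tag{4}$$

Give the two tuples in (3) the weights $y_iy_{j'}$ and $y_iy_j$. On the three kinds of classes in (4), the ratios in Lemma 3.1 are $y_{j'}/y_j$, $y_j/y_{j'}$ and $y_i/y_{i'}$. Hence every $v$ has the intended value. Applying the same construction recursively to the products $s_is_j$ lowers the fraction $3/4$ to $2/3$.

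### 3.3 Binomial identities

With a product on each side, the tuples need not share their products. This allows arbitrary $q$-graphs and arbitrary $p$.

**Lemma 3.4.** *If $p\ge2$ and $H$ is a $q$-graph on $h$ vertices, then*

$$\mu'(H)\le |H|/p+O\big(h^{\max\{q-1,\,3/2\}}\big).$$

*If $H$ is complete, the error term is $O(h^{q-1})$.*

### 3.4 Inputs of arbitrary sign

Within problem (1), the variables can be made positive by a translation. The set $C$ is unbounded, however, so we use a shift that depends on $x$.

**Lemma 3.5.** *A system enforcing a $q$-graph $H$ on $h$ vertices can be extended, by linear equations and $O(h^{q-1})$ bilinear identities, to a system that is solvable for every $x\in\mathbb R^h$ and whose outputs always equal $x^e$ for $e\in H$.*

## 4 Handling sparse problems

Theorem 2.1 of [4] assumes that all monomials are present. When (1) contains only those indexed by $\beta\subseteq\mathcal M$, the methods of [3] and [4, Sect. 4] select rRLT equations by means of a bipartite graph. Elementary linear algebra and Thm. 2.3 give a benchmark for all such selections.

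**Proposition 4.1.** *The least number of identities of the form $w_J=x^J$ in a description of $C_\beta$ using no other identities is $r(\beta)$. It is attained by a set $N\subseteq\beta$, without auxiliary variables.*

For fixed $q$, such an $N$ is found by Gaussian elimination on a matrix of polynomial size. Applying Sect. 3 to $N$ improves on this benchmark when $r(\beta)$ is large.

**Theorem 4.2.** *Fix $p,q\ge2$. For all $A,b$ as in (1) and all $\beta\subseteq\mathcal M$:*

*(a) if $p\le q$ and $\varepsilon>0$, then $C_\beta$ has a description with at most $(\gamma+\varepsilon)\,r(\beta)+O(n^{q-\delta})$ identities, all monomial of degree $p$, where $\delta>0$ and the implied constant depend only on $p,q,\varepsilon$;*

*(b) $C_\beta$ has a description with at most $r(\beta)/p+O(n^{\max\{q-1,\,3/2\}})$ identities, all binomial of degree $p$.*

Part (a) gives the same asymptotic gain as in the dense case whenever $r(\beta)\ge n^{q-o(1)}$. Part (b) is asymptotically optimal whenever $r(\beta)$ grows faster than its error term. Splitting each binomial identity in two then also gives $(2/p+o(1))\,r(\beta)$ monomial identities, which is a gain for $p\ge3$.

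## 5 Counts for quadratic problems

Let $p=q=2$ and restrict $C$ to $x\ge x^L$, so that a translation makes the variables positive. Let $K_d$ be the complete graph on $d$ coordinates that parametrize $X$. Example 3.3 gives

$$\mu(K_{2h})\le h+h(h-1)+3(h-1)+\mu(K_h),$$

and $d$ further identities define the squares. For binomial identities we substitute $s_is_j$ for $u_{ij}$ in (3), which removes the term $\mu(K_h)$. Table 1 evaluates these formulas, with $K_7$ and $K_{10}$ defined directly.

| $d$ | rRLT [4, 5] | bilinear | binomial | lower bound |
|---:|---:|---:|---:|---:|
| 14 | 105 | 102 | 81 | 53 |
| 20 | 210 | 192 | 147 | 105 |
| 40 | 820 | 669 | 497 | 410 |
| 80 | 3240 | 2426 | 1797 | 1620 |
| 160 | 12880 | 9143 | 6797 | 6440 |
| 320 | 51360 | 35380 | 26397 | 25680 |

**Table 1.** Numbers of identities of degree 2 for quadratic problems.

These figures are formulation sizes. We have not run solver experiments and make no claim about solution times. All RLT constraints remain valid and can be added, but we do not claim that relaxing the new identities alone gives a strong bound. The new constraints are also degenerate: in Lemma 3.1, the gradients of the product and sum constraints with respect to $v$ are linearly dependent at the solution.

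## A Appendix: Proofs

**Lemma A.1 (Lemma 3.1).** *Let $\theta,\lambda>0$, with $\lambda_{T(e)}/\theta_e$ constant on each class. If $v\ge0$ has the tuple products and class sums of $\theta$, then $v=\theta$.*

*Proof.* Let $\rho_K$ be the value of $\lambda_{T(e)}/\theta_e$ on the class $K$. Then

$$\sum_T\lambda_T\Big(\sum_{e\in T}\frac{v_e}{\theta_e}-|T|\Big)
=\sum_{e\in E}\frac{\lambda_{T(e)}}{\theta_e}(v_e-\theta_e)
=\sum_K\rho_K\sum_{e\in K}(v_e-\theta_e)=0.$$

On each tuple, the ratios $v_e/\theta_e$ are nonnegative and have product 1. Their sum is therefore at least $|T|$, with equality only if all of them equal 1. Since every $\lambda_T$ is positive, equality holds on every tuple. □

**Lemma A.2 (Lemma 3.2).** *If $2\le p\le q$ and $H$ is a $q$-graph on $[h]$, then $\mu(H[p])\le p^{q-1}|H|+\mu(H)+O(h^{q-1})$.*

*Proof.* The inputs are $y_{i,a}>0$ for $i\in[h]$ and $a\in\mathbb Z_p=\{0,\dots,p-1\}$. Second indices are taken modulo $p$. An edge of $H[p]$ is a pair $(e,c)$ with $e=\{i_1<\dots<i_q\}\in H$ and $c\in\mathbb Z_p^q$. We introduce a variable $v_{e,c}\ge0$, whose intended value is

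$$\theta_{e,c}=\prod_{l=1}^q y_{i_l,c_l}.$$

*Auxiliary variables.* Define directly all products of at most $q-1$ inputs, and define each $s_i=\prod_{a}y_{i,a}$ by one identity of degree $p$. This takes $O(h^{q-1})$ identities. The $s_i$ are positive, so $\mu(H)$ more identities give variables $u_e$ that are forced to equal $\prod_{i\in e}s_i$ for $e\in H$.

*Tuples.* For $e\in H$ and $a\in\mathbb Z_p^q$ with $a_1=0$, let

$$T(e,a)=\{(e,a+t\mathbf 1)\mid t\in\mathbb Z_p\},$$

where $\mathbf 1=(1,\dots,1)$. These $p^{q-1}|H|$ tuples partition $H[p]$. Every copy of every vertex of $e$ occurs exactly once in $T(e,a)$, so the product of $\theta$ on this tuple is $u_e$. We impose the monomial identity

$$u_e=\prod_{t\in\mathbb Z_p}v_{e,a+t\mathbf 1}.$$

*Classes.* Call $t=c_1\in\{0,\dots,p-1\}$ the *type* of $(e,c)$. Since $p\le q$, the number $t+1$ is one of the positions $1,\dots,q$. Put two edges in the same class if they have the same type $t$ and the same pair $(i_l,c_l)$ at every position $l\ne t+1$. There are at most $p(ph)^{q-1}$ classes. For a class $K$ of type $t$ we impose

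$$\sum_{(e,c)\in K}v_{e,c}=\Big(\prod_{l\ne t+1}y_{i_l,c_l}\Big)\Big(\sum_{(e,c)\in K}y_{i_{t+1},c_{t+1}}\Big).$$

The first factor is common to the class and is already a variable, so this is one bilinear identity. Its right-hand side is the sum of $\theta$ on $K$.

*Correctness.* The system has a solution with $v=\theta$. For uniqueness of $v$, put

$$\lambda_{T(e,a)}=\prod_{l=1}^q y_{i_l,\,a_l+l-1}>0.$$

An edge $(e,c)$ of type $t$ lies in $T(e,c-t\mathbf 1)$, and

$$\frac{\lambda_{T(e,c-t\mathbf 1)}}{\theta_{e,c}}=\prod_{l=1}^q\frac{y_{i_l,\,c_l-t+l-1}}{y_{i_l,c_l}}.$$

The factor with $l=t+1$ equals 1. The other factors depend only on $t$ and on the pairs $(i_l,c_l)$ with $l\ne t+1$. The ratio is thus constant on each class, and Lemma 3.1 gives $v=\theta$. □

**Lemma A.3 (Lemma 3.4).** *For $p\ge2$ and a $q$-graph $H$ on $[h]$, we have $\mu'(H)\le|H|/p+O(h^{\max\{q-1,3/2\}})$. The error term is $O(h^{q-1})$ if $H$ is complete.*

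*Proof.* For every $(q-1)$-subset $S$ of $[h]$, define $y^S$ directly and define $u_S=(y^S)^p$. This takes $O(h^{q-1})$ identities.

Write each edge as $S\cup\{j\}$, where $j$ is its largest element. For each $S$, list the corresponding $j$ in increasing order and cut the list into consecutive runs of length $p$, leaving fewer than $p$ elements. Define the $O(h^{q-1})$ leftover edges directly.

Give each remaining edge a variable $v_e\ge0$. A run $j_1<\dots<j_p$ for $S$ forms a tuple, for which we impose

$$\prod_{l=1}^p v_{S\cup\{j_l\}}=u_S\;z_{j_1j_2}\;y_{j_3}\cdots y_{j_p},$$

where $z_{j_1j_2}=y_{j_1}y_{j_2}$ is an auxiliary variable. These are at most $|H|/p$ binomial identities of degree $p$.

The edges in tuples that have a given largest element $j$ form a class. For it we impose

$$\sum_S v_{S\cup\{j\}}=y_j\sum_S y^S,$$

with both sums taken over the class. These are at most $h$ bilinear identities. The intended values satisfy the system. If each tuple for $S$ has weight $y^S$, the ratio in Lemma 3.1 is $1/y_j$ on the class of $j$. Hence the system enforces $H$.

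It remains to count the distinct pairs $(j_1,j_2)$, each of which costs one identity. For $q\ge3$ there are at most $h^2\le h^{q-1}$. Let $q=2$. At most $h^{3/2}$ pairs have $j_2-j_1\le\sqrt h$. For each of the $h$ sets $S$, the intervals $[j_1,j_2]$ are disjoint, so at most $\sqrt h$ of them are longer than $\sqrt h$. This gives at most $2h^{3/2}$ pairs in all. If $H$ is complete, then always $j_2=j_1+1$, and there are at most $h$ pairs. □

**Lemma A.4 (Lemma 3.5).** *A system enforcing a $q$-graph on $h$ vertices extends to inputs of arbitrary sign with $O(h^{q-1})$ more bilinear identities.*

*Proof.* Define $\omega=1+\sum_i x_i^2$ with $h$ identities, and put $y_i=x_i+\omega$. Then $y_i\ge1+x_i+x_i^2>0$, so the given system with inputs $y$ has outputs $v_e=y^e$. Define directly all monomials $\omega^jy^S$ with $S\subseteq[h]$, $|S|\le q-1$ and $j+|S|\le q$. There are $O(h^{q-1})$ of them, and

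$$x^e=\prod_{i\in e}(y_i-\omega)=v_e+\sum_{S\subsetneq e}(-\omega)^{q-|S|}y^S$$

is a linear function of the available variables. □

**Theorem A.5 (Thm. 2.2).** *The set $C$ has a description with at most $\gamma r+O(d^{q-1})$ monomial identities of degree $p$ if $2\le p\le q$, and one with at most $r/p+O(d^{q-1})$ binomial identities of degree $p$ if $p\ge2$.*

*Proof.* Renumber the variables so that $x_1,\dots,x_d$ parametrize $X$. On $X$, each $x^J$ is a polynomial of degree at most $q$ in these variables. It therefore suffices to obtain a variable for each monomial of degree at most $q$ in $x_1,\dots,x_d$. We then add $Ax=b$ and one linear equation for each $w_J$.

The monomials involving at most $q-1$ distinct variables number $O(d^{q-1})$, and we define them directly. The others are the edges of the complete $q$-graph $K_d$. By Lemma 3.5, they cost at most $\mu(K_d)+O(d^{q-1})$ monomial identities, or $\mu'(K_d)+O(d^{q-1})$ binomial identities. Since $|K_d|\le r$, Lemma 3.4 proves (b).

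For (a), put $h=\lfloor d/p\rfloor$. The blow-up $K_h[p]$ embeds in $K_d$ and misses $\binom dq-p^q\binom hq=O(d^{q-1})$ edges, which we define directly. By Lemma 3.2 there is a constant $\kappa=\kappa(p,q)$ such that

$$\mu(K_d)\le\frac{d^q}{p\,q!}+\mu(K_h)+\kappa d^{q-1}.$$

We have $\mu(K_d)=0$ for $d<q$. Moreover $\gamma=1/p+\gamma p^{-q}$ and $2p^{1-q}\le1$. Induction on $d$ gives

$$\mu(K_d)\le\gamma\frac{d^q}{q!}+2\kappa d^{q-1}\le\gamma r+2\kappa d^{q-1}.\qquad\square$$

**Theorem A.6 (Thm. 2.3).** *Let $\Omega\subseteq X$ have nonempty interior relative to $X$. A description of the part of $C_\beta$ over $\Omega$ with $k$ identities of degree $p\ge2$, possibly with integer auxiliary variables, has $k\ge r(\beta)/p$. If each product has at most one factor involving variables other than $x$, then $k\ge r(\beta)$.*

*Proof.* Let $\pi$ be the projection onto $(x,w)$. For each $x\in\Omega$ choose a solution $z(x)$ above $x$. Fixing the integer variables in the linear constraints gives countably many polyhedra, and $z(x)$ lies in the relative interior of a face of one of them. For such a face $G$, let $\Omega_G$ be the set of $x$ for which $z(x)$ lies in the relative interior of $G$.

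Proper algebraic subsets of $X$ have measure zero, so countably many of them cannot cover $\Omega$. Hence there is a face $G$ such that every polynomial vanishing on $\Omega_G$ vanishes on $X$. An affine function of $(x,w)$ that vanishes at $\pi(z(x))$ for all $x\in\Omega_G$ therefore vanishes on $C_\beta$. It follows that

$$\dim\pi(\operatorname{aff}G)\ge\dim\operatorname{aff}C_\beta=d+r(\beta).\tag{5}$$

Fix $x^0\in\Omega_G$ and put $z^0=z(x^0)$. Each identity $\ell'_1\cdots\ell'_p=\ell_1\cdots\ell_p$ is implied by at most $p$ linear equations that hold at $z^0$. If both sides are nonzero at $z^0$, take

$$\ell_i(z)/\ell_i(z^0)=\ell'_i(z)/\ell'_i(z^0)\qquad(i\in[p]).$$

Otherwise choose on each side a factor vanishing at $z^0$, and set these two factors to zero.

Let $\Lambda$ be the affine subspace of $\operatorname{aff}G$ defined by all these equations and by fixing $d$ coordinates that parametrize $X$ at their values in $x^0$, together with $Ax=b$. We may assume that $Ax=b$ was among the linear constraints from the start, since adding it changes no solution. Then $\Lambda$ contains $z^0$ and has codimension at most $d+pk$ in $\operatorname{aff}G$.

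The points of $\Lambda$ near $z^0$ lie in $G$ and satisfy every identity. They are thus solutions with $x=x^0$, and all have the same image under $\pi$. Since $\pi$ is affine, it is constant on $\Lambda$. Hence $\dim\pi(\operatorname{aff}G)\le d+pk$, and (5) gives $pk\ge r(\beta)$.

Under the additional hypothesis, each identity becomes a single linear equation once $x=x^0$ is fixed. The same argument then applies with codimension at most $d+k$. □

**Proposition A.7 (Prop. 4.1).** *Exactly $r(\beta)$ identities of the form $w_J=x^J$ are needed to describe $C_\beta$, and they can be chosen in $\beta$.*

*Proof.* Choose $N\subseteq\beta$ indexing a basis of the span of $\{x^J\mid J\in\beta\}$ modulo affine functions on $X$. For $J\in\beta\setminus N$ there are an affine function $\ell_J$ and scalars $c_{JK}$ with $x^J=\ell_J(x)+\sum_{K\in N}c_{JK}x^K$ on $X$. Then $C_\beta$ is defined by $Ax=b$, the equations

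$$w_J=\ell_J(x)+\sum_{K\in N}c_{JK}w_K\qquad(J\in\beta\setminus N),$$

and the $r(\beta)$ identities $w_K=x^K$ for $K\in N$. Minimality follows from Thm. 2.3. □

**Theorem A.8 (Thm. 4.2).** *For $2\le p\le q$ and $\varepsilon>0$, the set $C_\beta$ has a description with at most $(\gamma+\varepsilon)r(\beta)+O(n^{q-\delta})$ monomial identities of degree $p$, where $\delta>0$ and the constant depend on $p,q,\varepsilon$. For $p\ge2$, it has one with at most $r(\beta)/p+O(n^{\max\{q-1,3/2\}})$ binomial identities of degree $p$.*

*Proof.* Take $N$ and the linear equations from Prop. 4.1. It remains to force $w_K=x^K$ for $K\in N$. The members of $N$ with fewer than $q$ distinct indices number $O(n^{q-1})$, and each costs at most $q-1$ bilinear identities. The others form a $q$-graph $H$ on $[n]$ with $|H|\le r(\beta)$. Lemmas 3.4 and 3.5 now prove (b).

For (a), let $L_t$ be the complete $q$-partite $q$-graph with parts of size $t$. It has $qt$ vertices and $t^q$ edges, and $L_{pt}=L_t[p]$. Since $\mu(L_1)\le q-1$, Lemma 3.2 gives, for $t$ a power of $p$,

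$$\mu(L_t)\le\frac{t^q}{p}\sum_{j\ge0}p^{-qj}+O(t^{q-1})=\gamma t^q+O(t^{q-1}).$$

By Lemma 3.5, the same bound holds for inputs of arbitrary sign. Fix a power $t\ge p$ of $p$, depending only on $p,q,\varepsilon$, for which the latter bound is at most $(\gamma+\varepsilon)t^q$.

A theorem of Erdős [13] states that, for fixed $q$ and $t$, a $q$-graph on $n$ vertices containing no copy of $L_t$ has $O(n^{q-\delta})$ edges, where $\delta=t^{1-q}$. Remove the edges of copies of $L_t$ from $H$ until no copy remains. At most $r(\beta)/t^q$ copies are removed. Treating each with its own auxiliary variables costs at most $(\gamma+\varepsilon)r(\beta)$ identities in total. The $O(n^{q-\delta})$ remaining edges are defined directly. Since $\delta\le1$, the earlier term $O(n^{q-1})$ is absorbed in $O(n^{q-\delta})$. □
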